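\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ps}{p_{\rm sil}}
\newcommand{\dd}{\,{\rm d}}

\title{Gradient Descent with Predetermined Steps Beats the Silver Exponent
under Bounded Bregman Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with deterministic step sizes fixed in advance has iteration
complexity of order $\kappa^{1/2}$ on quadratics with condition number $\kappa$.
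On general smooth strongly convex functions the order is
$\kappa^{0.7864\ldots}$, the silver rate. We show that the exponent depends on
the asymmetry of the Bregman divergence. Assume that
$D_f(y,x)\le(1+\omega)D_f(x,y)$ for all $x,y$, with $\omega$ known and
independent of $\kappa$. For every finite $\omega$, an explicit schedule has an
exponent strictly below the silver one. As $\omega\to0$, the best exponent tends
to $1/2$. For every $\omega>0$ it stays above $1/2$ when the dimension is
unrestricted. The upper bounds are dimension-free and need no separability. The
improvement over the silver exponent applies to regularized $\ell_q$ regression
with $1<q\le2$, to finite element energies of uniformly elliptic quasilinear
problems and, with smoothness measured on a ball, to convex polynomials of any
fixed degree.
\end{abstract}

\section{Introduction}
Let $\mathcal S_{\mu,L}$ denote the $\mu$-strongly convex functions on $\R^d$
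whose gradient is $L$-Lipschitz, and put $\kappa=L/\mu$. We seek the minimizer
$x^\star$ of such a function by gradient descent,
\[
x_{k+1}=x_k-h_k\nabla f(x_k).
\]
The schedule $(h_k)$ is \emph{predetermined}: it is deterministic and is chosen
before the run from the parameters of the function class.

Write $D_f(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$ for the Bregman divergence and
$\Delta_f(x,y)=D_f(y,x)-D_f(x,y)$ for its asymmetry. We call a differentiable
convex function \emph{$\omega$-symmetric} if
\begin{equation}\label{eq:sym}
D_f(y,x)\le(1+\omega)D_f(x,y)\qquad\text{for all }x,y\in\R^d .
\end{equation}
Equivalently, $|\Delta_f(x,y)|\le\omega D_f(x,y)$ for all $x,y$. Convex
quadratics are $0$-symmetric, and every $f\in\mathcal S_{\mu,L}$ is
$(\kappa-1)$-symmetric. We keep $\omega$ fixed as $\kappa$ grows.

Let $n_\omega(\kappa,\varepsilon)$ be the least length of a predetermined
schedule that guarantees $\|x_n-x^\star\|\le\varepsilon\|x_0-x^\star\|$ for all
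$\omega$-symmetric $f\in\mathcal S_{\mu,L}$, all $x_0$ and all dimensions. The
subject of this paper is the exponent
\[
\alpha(\omega)=\limsup_{\kappa\to\infty}
\frac{\log n_\omega(\kappa,1/2)}{\log\kappa}.
\]

\subsection{Related Work}
Chen and Xu~\cite{CX} used the ratio $|\Delta_f(x,x^\star)|/D_f(x,x^\star)$ to
measure how much of the quadratic theory survives for a nonlinear objective.
When this ratio tends to zero at $x^\star$, a property they call local asymptotic
symmetry (LAS), their momentum method HNAG$^{++}$ gains a factor $\sqrt2$ in the
asymptotic rate. Condition~\eqref{eq:sym} concerns the same ratio. It asks only
for a bound, but at all pairs of points. For the kernel of a Bregman method, the
best constant $1/(1+\omega)$ is the symmetry coefficient of Bauschke, Bolte and
Teboulle~\cite{BBT}; see also~\cite{NG}.

For predetermined gradient descent, quadratics and general functions differ by a
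power of $\kappa$. Young's Chebyshev steps~\cite{Young} have the optimal exponent
$1/2$ on quadratics. Their ordering and their stability under perturbations are
studied in~\cite{LF,AGZ}. On $\mathcal S_{\mu,L}$, the silver schedule of
Altschuler and Parrilo~\cite{AP1} has exponent $1/\ps=0.7864\ldots$, where
\[
\ps=\log_2(1+\sqrt2).
\]
Its counterpart for smooth convex functions has error
$O(n^{-\ps})$~\cite{AP2}. Rules for concatenating schedules were developed by
Grimmer, Shu and Wang~\cite{GSW} and by Zhang and Jiang~\cite{ZJ}. After a lower
bound of Ma and Chen~\cite{MC}, the silver exponent was proved optimal by Ye and
Liu~\cite{YL,LY}, and the rate was proved sharp up to constants by Jeong and
Hong~\cite{JH}.

Faster rates are known in other models. Random steps give full acceleration on
separable functions~\cite{AP3}, and random or adaptive steps improve on the
silver exponent in general~\cite{Adapt}. Our steps are neither random nor
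adaptive, and the Hessians of our objectives need not exist or commute.

\subsection{Approach and Contribution}
We attach an energy to a run of gradient descent and follow it when runs are
joined by long steps. The results are as follows; $c>0$ is an absolute constant.

\begin{enumerate}
\item \textbf{Every finite asymmetry bound improves the silver exponent.}\\
For $\omega$-symmetric functions, an explicit schedule depending on $\omega$
gives $\alpha(\omega)\le1/p_\omega$, where
$p_\omega\ge\ps+\frac1{320(2+\omega)}$. Without strong convexity its error is
$O(n^{-p_\omega})$ (Theorem~\ref{thm:silver}).

\item \textbf{Small asymmetry gives almost full acceleration.}\\
For every $p<2$ there are $\omega_p>0$ and a schedule with error $O(n^{-p})$ on
smooth convex $\omega_p$-symmetric functions, and $\alpha(\omega_p)\le1/p$. The
threshold $\omega_p$ does not depend on $d$, $n$ or $\kappa$
(Theorem~\ref{thm:fejer}).

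\item \textbf{Every positive asymmetry bound rules out full acceleration.}\\
For $\omega>0$, we have $\alpha(\omega)\ge\frac12+c\min\{\omega,1\}$, even if
negative steps are allowed. The hard functions have dimension $n+2$ and satisfy
$\Delta_f(\cdot,x^\star)\equiv0$, so they are also LAS (Theorem~\ref{thm:lower}).
\end{enumerate}

Thus $1/2<\alpha(\omega)<1/\ps$ for $0<\omega<\infty$, and $\alpha(\omega)\to1/2$
as $\omega\to0$. In particular, infinitely many distinct optimal exponents occur
between the Chebyshev and silver values. Table~\ref{tab} collects the bounds. We
do not determine $\alpha(\omega)$ exactly, and we do not compute $\omega_p$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Function class & Optimal exponent of $\kappa$ & Reference\\
\midrule
Quadratics & $1/2$ & \cite{Young}\\
$\omega$-symmetric, $\omega\to0$ & $1/2+o(1)$ & \textbf{Sec.~4}\\
$\omega$-symmetric, $\omega>0$ & $\ge1/2+c\min\{\omega,1\}$ & \textbf{Sec.~5}\\
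$\omega$-symmetric, $\omega<\infty$ & $\le1/p_\omega<1/\ps$ & \textbf{Sec.~3}\\
$\mathcal S_{\mu,L}$ & $1/\ps$ & \cite{AP1,LY,JH}\\
\bottomrule
\end{tabular}
\caption{Predetermined gradient descent in unrestricted dimension.}\label{tab}
\end{table}

\subsection{Preliminaries}
The two divergences between a pair of points add up to
\begin{equation}\label{eq:sum}
D_f(y,x)+D_f(x,y)=\ip{\nabla f(y)-\nabla f(x)}{y-x}.
\end{equation}
If $f$ is $\omega$-symmetric and $\varphi(s)=D_f(x+sv,x)$, then \eqref{eq:sum}
gives $s\varphi'(s)\le(2+\omega)\varphi(s)$. Hence
\begin{equation}\label{eq:growth}
D_f(x+sv,x)\le s^{2+\omega}D_f(x+v,x),\qquad s\ge1 .
\end{equation}

In the lemmas and proofs of Sections 2--4, $f$ is differentiable and strongly
convex. This loses no generality. If $f$ is only convex, with a minimizer
$x^\star$, apply the results to
$\frac{L}{L+\eta}(f+\frac\eta2\|\cdot-x^\star\|^2)$, which has the same bounds $L$
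and $\omega$, and let $\eta\to0$. Under this convention $\nabla f$ is a
bijection, the conjugate $f^*$ is differentiable and strictly convex, and
\begin{equation}\label{eq:dual}
D_{f^*}(\nabla f(z),\nabla f(y))=D_f(y,z).
\end{equation}
In particular, $f^*$ is $\omega$-symmetric whenever $f$ is.

\subsection{Main idea}
The silver recursion joins two runs by a long step, and its analysis discards
several Bregman divergences. They can all vanish on a function that is affine
along the run and bends sharply just beyond it. Inequality~\eqref{eq:growth}
excludes this behavior, so the discarded terms can pay for a longer step. Since
\eqref{eq:sym} holds at every scale, the gain recurs at every level of the
recursion and changes the exponent.

For small $\omega$, the endpoints of a fixed number of consecutive runs fit one
quadratic model, however many steps each run contains. We design long steps for
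that model which tolerate the errors of the individual runs. A new model is used
each time runs are joined.

\section{Runs of Gradient Descent: Energy and Convergence}

\subsection{The energy of a run}
A \emph{run} is a finite sequence of gradient steps with nonnegative step sizes.
Their sum $H>0$ is its \emph{mass}. For a run from $x$ to $y$, put
\[
a=\frac{x-y}{H},\qquad g=\nabla f(y),\qquad z=(\nabla f)^{-1}(a).
\]
Thus $a$ is the average gradient and $g$ is the final gradient. The
\emph{energy} of the run is
\begin{equation}\label{eq:E}
\E=H^2\bigl(\|a\|^2-\|g\|^2\bigr)-2HD_f(y,z).
\end{equation}
Multiplying $f$ by a positive constant and dividing the steps by it changes
neither the iterates nor $\E$. We use this freedom to normalize masses.

\begin{lemma}\label{lem:energy}
For every $u\in\R^d$,
\begin{equation}\label{eq:id}
\E+2HD_f(u,z)=\|x-u\|^2-\|y-u\|^2-H^2\|g\|^2-2H\bigl(f(y)-f(u)\bigr).
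\end{equation}
Consequently, $\E\ge0$ implies
\begin{equation}\label{eq:rate}
2H\bigl(f(y)-f(x^\star)\bigr)+H^2\|g\|^2+\|y-x^\star\|^2\le\|x-x^\star\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Use $\|x-u\|^2-\|y-u\|^2=H^2\|a\|^2+2H\ip a{y-u}$ and
$f(u)-f(y)-\ip a{u-y}=D_f(u,z)-D_f(y,z)$. Then take $u=x^\star$.
\end{proof}

If $f$ is $\mu$-strongly convex and $H\ge1/\mu$, then \eqref{eq:rate} gives
\begin{equation}\label{eq:restart}
\|y-x^\star\|^2\le\tfrac13\|x-x^\star\|^2 .
\end{equation}
The task is therefore to build short runs with large mass and nonnegative energy.

\begin{lemma}\label{lem:one}
Let $\|x-x^\star\|\le r$, and let $\nabla f$ be $L$-Lipschitz on the closed ball
$B(x^\star,2r)$. One step of size $1/L$ from $x$ has $\E\ge0$.
\end{lemma}
\begin{proof}
Here $H=1/L$ and $z=x$. With $w=a-g$, identity \eqref{eq:sum} gives
$\E=2HD_f(x,y)-H^2\|w\|^2$. We have $\|x-y\|\le r$ and hence $\|w\|\le Lr$, so
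$x-w/L$ lies in the ball. The descent lemma for $D_f(\cdot,y)$ gives
$0\le D_f(x-w/L,y)\le D_f(x,y)-\|w\|^2/(2L)$.
\end{proof}

\subsection{Joining two runs}
The next lemma is a version of the gluing arguments in~\cite{AP2,GSW,ZJ}. It
allows any joining step and retains the Bregman remainders. Subscripts indicate
the run to which $y,a,g,z,\E$ belong.

\begin{lemma}\label{lem:glue}
Join two runs of mass $1$ by a step of size $b\ge0$, and put $M=2+b$. The energy
of the combined run satisfies
\begin{equation}\label{eq:glue}
\E\ge\E_1+M^2\E_2+2\Sigma-\bigl((1+b)^2-2\bigr)\|g_1-a_2\|^2,
\end{equation}
where $\Sigma=D_f(y_1,z_2)+D_f(y_2,z_2)+D_f(y_2,y_1)$.
\end{lemma}
\begin{proof}
The second run starts at $x_2=y_1-bg_1$, and
\[
2bD_f(u,y_1)=\|y_1-u\|^2-\|x_2-u\|^2+b^2\|g_1\|^2-2b\bigl(f(y_1)-f(u)\bigr).
\]
Subtract this identity, and \eqref{eq:id} for each of the two runs, from
\eqref{eq:id} for the combined run. Take for $u$ the point $z$ of the combined
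run and drop three nonnegative divergences. The result is
\[
\E\ge\E_1+\E_2+(1-b^2)\|g_1\|^2-(M^2-1)\|g_2\|^2+2(M-1)\bigl(f(y_1)-f(y_2)\bigr).
\]
Let $w=y_1-y_2=bg_1+a_2$. Then
\begin{equation}\label{eq:two}
f(y_1)-f(y_2)=\ip{a_2}w+D_f(y_1,z_2)-D_f(y_2,z_2)=\ip{g_1}w-D_f(y_2,y_1).
\end{equation}
Insert the first expression with weight $2M$ and the second with weight $-2$.
Also insert $\|g_2\|^2=\|a_2\|^2-2D_f(y_2,z_2)-\E_2$. The divergences add up to
\[
2MD_f(y_1,z_2)+2(M^2-M-1)D_f(y_2,z_2)+2D_f(y_2,y_1)\ge2\Sigma .
\]
The remaining terms are $\E_1+M^2\E_2$ and
\[
(1-b^2)\|g_1\|^2-(M^2-1)\|a_2\|^2+2\ip{Ma_2-g_1}{bg_1+a_2}
=(1-2b-b^2)\|g_1-a_2\|^2 .\qedhere
\]
\end{proof}

The last term of \eqref{eq:glue} vanishes at $M=1+\sqrt2$. This recovers the
silver exponent.

\section{Silver$^+$: Method and Convergence}

\subsection{Algorithm}
Given $L$ and $\omega$, set
\[
\nu=2+\omega,\qquad \delta=\frac1{65\nu},\qquad b=\sqrt{2+\delta}-1,\qquad
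p_\omega=\log_2(2+b).
\]
The Silver$^+$ schedules are
\begin{equation}\label{eq:schedule}
\boldsymbol h^{(0)}=\Bigl(\frac1L,\frac1L\Bigr),\qquad
\boldsymbol h^{(k+1)}=\bigl(\boldsymbol h^{(k)},\,bH_k,\,\boldsymbol h^{(k)}\bigr),
\qquad H_k=\frac{2(2+b)^k}L .
\end{equation}
The schedule $\boldsymbol h^{(k)}$ has $3\cdot2^k-1$ steps and mass $H_k$. On
$[0,1/130]$, the derivative of $\log_2(1+\sqrt{2+\delta})$ exceeds $0.21$. Hence
$p_\omega\ge\ps+1/(320\nu)$.

\subsection{A strengthened energy estimate}
For this $b$, the last term of \eqref{eq:glue} has the wrong sign. To absorb it,
we carry a positive lower bound on the energy through the recursion. For $t>0$
and $g=\nabla f(y)$, define
\begin{align*}
S_t(y)&=\min_v\Bigl\{\|g-v\|^2+\frac2tD_f(y-tv,y)\Bigr\}\\
&=\min_v\Bigl\{\|g\|^2+\|v\|^2+\frac2t\bigl(f(y-tv)-f(y)\bigr)\Bigr\}\ \ge0 .
\end{align*}
For a quadratic with Hessian $A$, $S_t(y)=\ip g{tA(I+tA)^{-1}g}$. So $S_t$
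measures the part of the gradient in directions of curvature at least $1/t$.

For any $w$, Fenchel's inequality gives
$f(y-tv)-f(y)\ge-t\ip wv-D_{f^*}(w,g)$. Minimizing over $v$ yields
\begin{equation}\label{eq:Slow}
S_t(y)\ge\|g\|^2-\|w\|^2-\frac2tD_{f^*}(w,g).
\end{equation}

\begin{lemma}\label{lem:stiff}
In Lemma~\ref{lem:glue}, with any $b\ge0$, let $f$ be $\omega$-symmetric and put
$v=(bg_1+a_2)/(1+b)$. Then
\begin{align}
S_{M/\nu}(y_2)&\le\|g_2\|^2-\|v\|^2+8\nu\Sigma
\le S_{1/\nu}(y_2)+10\nu\Sigma,\label{eq:S1}\\
\|g_1-a_2\|^2&\le(1+b)^2\bigl(S_{1/\nu}(y_1)+3\nu\Sigma\bigr).\label{eq:S2}
\end{align}
\end{lemma}
\begin{proof}
The vector $v$ is a convex combination of $g_1$ and $a_2$. By \eqref{eq:dual}
and convexity, $D_{f^*}(v,g_i)\le\Sigma$ for $i=1,2$. So \eqref{eq:Slow} gives
\begin{equation}\label{eq:gi}
\|g_i\|^2-\|v\|^2\le S_{1/\nu}(y_i)+2\nu\Sigma,\qquad i=1,2 .
\end{equation}
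By \eqref{eq:two},
$\ip{g_1-v}v=(1+b)^{-2}\ip{g_1-a_2}{y_1-y_2}\ge-\Sigma$. Hence
$\|g_1-v\|^2\le\|g_1\|^2-\|v\|^2+2\Sigma$. Since $g_1-a_2=(1+b)(g_1-v)$ and
$\nu\ge2$, this proves \eqref{eq:S2}.

Let $t=M/\nu$. Then $y_2-tv=y_1+s(y_2-y_1)$ with $s=1+t/(1+b)\le1+2/\nu$. Thus
$s^\nu\le e^2$, and \eqref{eq:growth} gives
\[
f(y_2-tv)-f(y_2)=-t\ip{g_1}v+D_f(y_2-tv,y_1)-D_f(y_2,y_1)
\le-t\ip{g_1}v+7\Sigma .
\]
Using this $v$ in the definition of $S_t$, and $2/t\le\nu$, we obtain
\[
S_t(y_2)\le\|g_2\|^2-\|v\|^2-2\ip{g_1-v}v+7\nu\Sigma
\le\|g_2\|^2-\|v\|^2+8\nu\Sigma .
\]
The second inequality of \eqref{eq:S1} follows from \eqref{eq:gi}.
\end{proof}

\subsection{Convergence}
\begin{theorem}[An exponent better than silver]\label{thm:silver}
Let $f$ be convex and $\omega$-symmetric on $\R^d$, with a minimizer $x^\star$.
Put $r=\|x_0-x^\star\|$, and let $\nabla f$ be $L$-Lipschitz on $B(x^\star,2r)$.
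After the $n=3\cdot2^k-1$ steps of $\boldsymbol h^{(k)}$,
\[
f(x_n)-f(x^\star)\le\frac{Lr^2}4\Bigl(\frac3{n+1}\Bigr)^{p_\omega},\qquad
\|\nabla f(x_n)\|\le\frac{Lr}2\Bigl(\frac3{n+1}\Bigr)^{p_\omega}.
\]
Moreover, $n_\omega(\kappa,\varepsilon)\le C\kappa^{1/p_\omega}\log(1/\varepsilon)$
for $0<\varepsilon\le1/2$, with an absolute constant $C$.
\end{theorem}
\begin{proof}
Put $\eta=1/(32\nu)$. We show by induction on $k$ that every run of
$\boldsymbol h^{(k)}$ started in $B(x^\star,r)$ satisfies
\begin{equation}\label{eq:inv}
\E\ge\eta H^2S_{H/\nu}(y).
\end{equation}
Both sides are invariant under the rescaling that normalizes the mass.

\medskip\noindent\textbf{The initial schedule.}
Regard $\boldsymbol h^{(0)}$ as two single steps joined by a step of size $0$, and
normalize each to mass $1$. By Lemma~\ref{lem:one} and \eqref{eq:rate}, both start
in $B(x^\star,r)$ and have nonnegative energy. Thus $\E\ge2\Sigma$ and
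$\|g_2\|\le\|a_2\|=\|v\|$. The first inequality of \eqref{eq:S1} gives
$4\eta S_{2/\nu}(y_2)\le\Sigma\le\E$.

\medskip\noindent\textbf{The induction step.}
Normalize the two copies of $\boldsymbol h^{(k)}$ to mass $1$. The first satisfies
\eqref{eq:inv}. Since $b\le1$ and $\ip{g_1}{y_1-x^\star}\ge0$, inequality
\eqref{eq:rate} gives
\[
\|y_1-bg_1-x^\star\|^2\le\|y_1-x^\star\|^2+\|g_1\|^2\le r^2 .
\]
So the second copy satisfies \eqref{eq:inv} as well. We have $(1+b)^2=2+\delta$,
$\delta(2+\delta)\le\eta$ and $M^2\le6$. Lemmas~\ref{lem:glue}
and~\ref{lem:stiff} now give
\begin{align*}
\E&\ge\eta S_{1/\nu}(y_1)+\eta M^2S_{1/\nu}(y_2)+2\Sigma
-\eta\bigl(S_{1/\nu}(y_1)+3\nu\Sigma\bigr)\\
&\ge\eta M^2S_{M/\nu}(y_2)+(2-63\nu\eta)\Sigma .
\end{align*}
The last term is nonnegative, which proves \eqref{eq:inv}.

The two error bounds follow from \eqref{eq:rate} and
$H_k=\frac2L(\frac{n+1}3)^{p_\omega}$. For the last claim, take the least $k$ with
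$H_k\ge1/\mu$, repeat $\boldsymbol h^{(k)}$, and use \eqref{eq:restart}.
\end{proof}

\section{Nested Fej\'er Steps: Longer Steps for Small Asymmetry}

\subsection{Patterns}
A \emph{pattern} is a list $(b_1,\dots,b_{N-1})$ of nonnegative numbers. Its
\emph{size} is $N$ and its \emph{mass} is $M=N+\sum_jb_j$. To apply it to a
schedule of mass $H$, take $N$ copies of the schedule and separate them by the
steps $b_1H,\dots,b_{N-1}H$. Applying one pattern after another amounts to
applying a single pattern, whose size and mass are the products. We look for a
pattern with $M\ge N^p$ that preserves nonnegative energy.

\subsection{Quadratic functions with inexact runs}
Let $f(x)=\frac12\ip{Ax}x$ with $A\succ0$. Formula \eqref{eq:E} makes sense for
any $x,y$ and $H>0$. For $u>0$, put
\[
\chi(u)=(1+u)(1+u^2),\qquad \phi(u)=\sqrt{u^3/\chi(u)},\qquad
\psi(u)=\sqrt{u/\chi(u)} .
\]
Along an eigenvector of $HA$ with eigenvalue $u$, the energy is
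$(x-y)^2-u^2y^2-(x-(1+u)y)^2/u$. Completing the square in $y$ gives
\begin{equation}\label{eq:quadE}
\E=\|\phi(HA)x\|^2-\bigl\|\psi(HA)^{-1}\bigl(y-\chi(HA)^{-1}x\bigr)\bigr\|^2 .
\end{equation}

\begin{definition}
Given $A$, a matrix $T$ has \emph{type} $(P,H,\epsilon)$ if
\[
T=P(HA)+\psi(HA)\,U\,\phi(HA)\quad\text{for some matrix }U\text{ with }
\|U\|\le\epsilon .
\]
We call the function $P$ the \emph{symbol}. A pattern of mass $M$ is
\emph{robust} if there is $\gamma<1$ such that, for every $A\succ0$ of any
dimension and all $T_1,\dots,T_N$ of type $(1/\chi,1,1)$, the product
\begin{equation}\label{eq:prod}
T_N(I-b_{N-1}A)T_{N-1}\cdots(I-b_1A)T_1
\end{equation}
has type $(1/\chi,M,\gamma)$.
\end{definition}

By \eqref{eq:quadE}, $\E\ge0$ holds exactly when $y=Tx$ for some $T$ of type
$(1/\chi,H,1)$. The matrix $U$ need not commute with $A$.

Let $\mathcal P$ be the set of functions with $\max\{1-u,0\}\le P(u)\le1/(1+u)$
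for $u>0$. It contains $\chi(u/K)^{-K}$ for every integer $K\ge1$. We say that $Q$
\emph{decays at scale $s$ with constant $C$} if
$|Q(u)|\le C\bigl(\frac{1+u}{1+su}\bigr)^{3/2}$ for all $u>0$. Since
$\frac12(1+u)^3\le\chi(u)\le(1+u)^3$, such a function satisfies
\begin{equation}\label{eq:weights}
|Q(u)|\frac{\phi(u)}{\phi(Mu)}\le\sqrt2\,Cs^{-3/2},\qquad
|Q(u)|\frac{\psi(u)}{\psi(Mu)}\le\sqrt2\,CMs^{-3/2}\qquad(1\le s\le M).
\end{equation}

We first show that plain repetition makes the error small.

\begin{lemma}\label{lem:repeat}
A product of $K$ matrices of type $(1/\chi,1,1)$ has type
$(\chi(\cdot/K)^{-K},K,CK^{-1/2})$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
Bernoulli's inequality gives $(1+u)^{(2j+1)/3}\ge\frac23(1+ju)$ for $j\ge1$. So
$\chi^{-(j-1)}$ decays at scale $j$ with an absolute constant. Let
$\|\phi(KA)x_1\|=1$, $x_{j+1}=T_jx_j$ and $s_j=\|\phi(A)x_j\|$. Then
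\begin{equation}\label{eq:duhamel}
x_j=\chi(A)^{-(j-1)}x_1+\sum_{i<j}\chi(A)^{-(j-1-i)}\psi(A)U_i\phi(A)x_i .
\end{equation}
By \eqref{eq:weights}, for $j\le K$,
\[
s_j\le Cj^{-3/2}+\sum_{i<j}\gamma_{j-i}s_i,\qquad
\gamma_l=\sup_{u>0}u^2\chi(u)^{-l}.
\]
From $\chi\ge3u^2$ we get $\gamma_1\le1/3$. For $l\ge2$, the function
$u^2\chi^{-l}$ decreases on $[1,\infty)$, and $\chi\ge e^u$ on $[0,1]$. Therefore
$\gamma_l\le4/(el)^2$. In particular, $\sum_l\gamma_l<0.7$ and
$\gamma_l\le l^{-2}$.

Put $w_j=(j+J)^{-3/2}$. Separating the terms with $j-i\le(j+J)/10$ from the
others gives
\[
\sum_{i<j}\gamma_{j-i}w_i\le0.7\cdot0.9^{-3/2}w_j+200(j+J)^{-2}\le0.9\,w_j
\]
for a large absolute constant $J$. By induction, $s_j\le Cj^{-3/2}$. Now
\eqref{eq:duhamel} and \eqref{eq:weights} yield
\[
\bigl\|\psi(KA)^{-1}\bigl(x_{K+1}-\chi(A)^{-K}x_1\bigr)\bigr\|
\le CK\sum_{j=1}^K(K+1-j)^{-3/2}j^{-3/2}\le CK^{-1/2}.\qedhere
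\]
\end{proof}

Acceleration comes from the zeros of the Fej\'er kernel. For $m\ge2$, the
\emph{Fej\'er pattern} is
\[
(0,c_1,\dots,c_{m-1},0),\qquad c_i=\cot^2(i\pi/m).
\]
It has size $N_0=m+2$ and mass $M_0=(m^2+8)/3$. When all $U_j$ vanish, it
replaces a symbol $P$ by the symbol $P^+$ defined by
$P^+(M_0u)=P(u)^{m+2}\prod_i(1-c_iu)$.

\begin{lemma}\label{lem:symbol}
There is $\gamma_0<1$, depending only on $m$, such that every $P\in\mathcal P$
satisfies
\[
P^+\in\mathcal P,\qquad P^+(M_0u)\le P(u)^2,\qquad
|\chi(u)P^+(u)-1|\le\gamma_0u^2 .
\]
\end{lemma}
\begin{proof}
Put $v=u/(1+u)=\sin^2\vartheta$ and $\sigma=\sum_i(1+c_i)=(m^2-1)/3$. The product
formula for $\sin m\vartheta$ gives
\[
F:=\prod_i\frac{1-c_iu}{1+u}=\prod_i\bigl(1-(1+c_i)v\bigr)
=\Bigl(\frac{\sin m\vartheta}{m\sin\vartheta}\Bigr)^2 .
\]
If $\sigma v\le1$, then $F\le e^{-\sigma v}$. Otherwise we use
$F\le1/(3\sigma v)$. In both cases $F\le1/(1+\sigma v)$. Hence
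\begin{equation}\label{eq:Pplus}
0\le P^+(M_0u)\le P(u)^3F\le\frac{P(u)^2}{1+(M_0-2)u}\le\frac1{1+M_0u+u^2}.
\end{equation}
For $u\le1$, the inequality $\prod(1-t_i)\ge1-\sum t_i$, valid for $t_i\in[0,1]$,
gives $P^+(u)\ge1-u$. This proves the first two claims.

By \eqref{eq:Pplus},
\[
\frac{\chi P^+-1}{u^2}\le\frac{1-M_0^{-2}+u}{1+u+M_0^{-2}u^2},
\]
and the supremum of the right side is less than $1$. For $u\le1+1/M_0$, every
factor of $P^+(u)$ is at least $M_0^{-2}$, so $P^+(u)\ge\eta$ for some
$\eta=\eta(m)>0$. On this range,
\[
\frac{1-\chi P^+}{u^2}\le\min\{u^2,(1-\eta)u^{-2}\}\le\sqrt{1-\eta}.
\]
For larger $u$, the same quotient is at most $(1+1/M_0)^{-2}$.
\end{proof}

The next lemma says that deep nesting contracts small errors, although it
contains very long steps.

\begin{lemma}\label{lem:contract}
Let $P_0\in\mathcal P$ and $P_{l+1}=P_l^+$. Consider the $k$-fold Fej\'er pattern,
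of size $N=N_0^k$ and mass $M=M_0^k$. If all $T_j$ have type $(P_0,1,\epsilon)$
with $\epsilon\le1$, then \eqref{eq:prod} has type
\[
\bigl(P_k,\ M,\ C_mM^{-1/2}\epsilon+C_{m,k}\epsilon^2\bigr).
\]
The constants depend only on their subscripts.
\end{lemma}
\begin{proof}
Let $Q_j(A)$ be the product of the factors to the right of $T_j$ in
\eqref{eq:prod} when all $U_i$ vanish. The pattern is palindromic, so the product
to the left of $T_j$ is $Q_{N+1-j}(A)$.

\medskip\noindent\textbf{Partial products.}
The function $Q_1=1$ decays at scale $s_1=1$. For $j\ge2$, write $j-1$ in base
$N_0$, and let $l$ be the position of its highest nonzero digit. We claim that
$Q_j$ decays at scale $s_j=M_0^l$ with a constant $C_m$.

The digit at position $i$ contributes that many factors $P_i(t)(1-ct)$, where
$t=M_0^iu$ and $c$ runs through the first entries of the Fej\'er pattern. Each
factor has modulus at most $1+c\min\{t,1\}$. The first factor at position $l$ has
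$c=0$. Therefore
\[
|Q_j(u)|\le P_l(M_0^lu)\exp\Bigl(M_0\sum_{i=0}^l\min\{M_0^iu,1\}\Bigr).
\]
Let $r$ be the number of $i\in\{0,\dots,l\}$ with $M_0^iu\ge1$. The sum is at most
$r+2$. At the first such $i$ we have $P_i(M_0^iu)\le1/2$, and by
Lemma~\ref{lem:symbol} each further level squares this bound. So
$P_l(M_0^lu)\le2^{1-2^{r-1}}$, also when $r=0$. Finally,
$(1+s_ju)/(1+u)\le1+M_0^r$. The claim follows from
\[
\sup_{r\ge0}\ 2^{1-2^{r-1}}e^{M_0(r+2)}(1+M_0^r)^{3/2}<\infty .
\]

\medskip\noindent\textbf{The expansion.}
Expand \eqref{eq:prod} in the $U_j$. The term without any $U_j$ is $P_k(MA)$.
Multiply the others by $\psi(MA)^{-1}$ on the left and by $\phi(MA)^{-1}$ on the
right. By \eqref{eq:weights}, the terms with one $U_j$ have total norm at most
\[
C_m\epsilon M\sum_j(s_js_{N+1-j})^{-3/2}.
\]
We have $s_j\ge j/N_0$, and for each $j$ one of $s_j,s_{N+1-j}$ equals $M/M_0$.
The total is thus at most $C_mM^{-1/2}\epsilon$.

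In a term with several $U_j$, the two outer factors are again bounded by
\eqref{eq:weights}. Between consecutive $U_j$ stand one factor
$\phi\psi(1-bu)=u^2(1-bu)/\chi$ and some factors $P_0(u)(1-bu)$, evaluated at
$A$. Each has norm at most $1+b$. These terms contribute at most
$C_{m,k}\epsilon^2$.
\end{proof}

\begin{proposition}\label{prop:robust}
For every $p<2$ there is a robust pattern with $N\ge2$ and $M\ge N^p$.
\end{proposition}
\begin{proof}
Choose, in this order, $m$ with $M_0>N_0^p$; $k$ with $C_mM_0^{-k/2}\le1/2$;
$0<\epsilon<1-\gamma_0$ with $C_{m,k}\epsilon\le1/2$; and $K$ for which the error
in Lemma~\ref{lem:repeat} is at most $\epsilon$. Apply $K$ plain repetitions, and
then apply the $k$-fold Fej\'er pattern $s\ge1$ times.

By Lemma~\ref{lem:contract}, with $A$ rescaled at each application, the error
stays at most $\epsilon$. The product therefore has type $(P^+,M,\epsilon)$ for
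some $P\in\mathcal P$. Since $\phi\psi=u^2/\chi$, Lemma~\ref{lem:symbol} shows
that it has type $(1/\chi,M,\gamma_0+\epsilon)$. Finally, $N=KN_0^{ks}$ and
$M=KM_0^{ks}$, so $M\ge N^p$ for large $s$.
\end{proof}

\subsection{From quadratics to small asymmetry}
\begin{lemma}\label{lem:model}
Let $\Psi$ be $\omega$-symmetric on $\R^r$ with $\nabla\Psi(0)=0$. Let $\D$ be the
maximum of $D_\Psi$ over pairs in the closed unit ball. There is a symmetric
matrix $B\succeq\omega\D I$ such that, for $s,t$ in this ball,
\[
\|\nabla\Psi(t)-Bt\|\le C_r\omega\D,\qquad
\bigl|2D_\Psi(s,t)-\ip{B(s-t)}{s-t}\bigr|\le C_r\omega\D .
\]
\end{lemma}
\begin{proof}
The identity $\ip{\nabla\Psi(s)}t=D_\Psi(t,0)+D_\Psi(0,s)-D_\Psi(t,s)$ gives
\[
|\ip{\nabla\Psi(s)}t-\ip{\nabla\Psi(t)}s|\le3\omega\D .
\]
Let $B_0$ be the symmetric part of the matrix with rows $\nabla\Psi(e_i)$. Taking
$s=e_i$, and then also $t=e_j$, shows that $\|\nabla\Psi(t)-B_0t\|\le C\omega\D$
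with $C=C(r)$. Since $\ip{\nabla\Psi(t)}t\ge0$, we have
$B_0\succeq-C\omega\D I$. Take $B=B_0+(C+1)\omega\D I$. The second estimate
follows from the first by integration.
\end{proof}

\begin{proposition}\label{prop:transfer}
For every robust pattern there is $\omega>0$ with the following property. Let $f$
be $\omega$-symmetric, in any dimension. If $N$ runs of equal mass and
nonnegative energy are joined according to the pattern, then the combined run
has nonnegative energy.
\end{proposition}
\begin{proof}
Normalize the $N$ runs to mass $1$. Constants in this proof depend only on the
pattern. The combined run has average gradient
$a=(\sum_ja_j+\sum_jb_jg_j)/M$.

\medskip\noindent\textbf{Step 1: A quadratic model.}
Let $W$ be the matrix with the $2N-1$ columns $a_j-g_N$ $(j\le N)$ and $g_j-g_N$
$(j<N)$. Each of $a_j,g_j,a$ has the form $g_N+Wt$, where $t$ is zero, a
coordinate vector, or a convex combination of coordinate vectors. Write $t_j$
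for the vector belonging to $g_j$.

Apply Lemma~\ref{lem:model} to $\Psi(t)=D_{f^*}(g_N+Wt,g_N)$. If $\D=0$, then
$W=0$ and $\E=0$. So assume $\D>0$. The relation
$y_j-y_{j-1}=-(a_j+b_{j-1}g_{j-1})$ gives
\begin{equation}\label{eq:link}
\nabla\Psi(t_j)-\nabla\Psi(t_{j-1})=-W^\top(a_j+b_{j-1}g_{j-1}).
\end{equation}

To make $W$ injective, append the rows $\sqrt{\omega\D}\,I$ to $W$ and zeros to
$g_N$. The squared norms of the vectors $g_N+Wt$, and the right side of
\eqref{eq:link}, change by at most $C\omega\D$. Then project these vectors onto
the range of $W$. This changes neither their differences, nor the differences of
their squared norms, nor their images under $W^\top$. We keep the same names.

On the range of $W$, put $A=WB^{-1}W^\top\succ0$. Then
$\|A^{-1/2}Wt\|^2=\ip{Bt}t$. By \eqref{eq:dual} and Lemma~\ref{lem:model},
\begin{gather}
\|a_j\|^2-\|g_j\|^2-\|A^{-1/2}(a_j-g_j)\|^2\ge-C\omega\D,\label{eq:F1}\\
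\E\ge\mathcal Q-C\omega\D,\qquad
\mathcal Q:=M^2\ip{a-g_N}{a+g_N}-M\|A^{-1/2}(a-g_N)\|^2.\label{eq:F2}
\end{gather}
Replace $\nabla\Psi$ by $B$ in \eqref{eq:link}, multiply by $WB^{-1}$, and use
$B\succeq\omega\D I$. This gives
\begin{equation}\label{eq:F3}
g_j-g_{j-1}+A(a_j+b_{j-1}g_{j-1})=A^{1/2}\xi_j,\qquad\|\xi_j\|^2\le C\omega\D .
\end{equation}
Also $\D\le2\|B\|+C\omega\D$. For small $\omega$, it follows that
\begin{equation}\label{eq:F4}
\D\le4\operatorname{tr}B
=4\sum_j\bigl(\|A^{-1/2}(a_j-g_N)\|^2+\|A^{-1/2}(g_j-g_N)\|^2\bigr).
\end{equation}

\medskip\noindent\textbf{Step 2: The perturbed linear recursion.}
Define $\hat y_j=A^{-1}g_j$ and $\hat x_j=\hat y_j+a_j$. By \eqref{eq:quadE},
\eqref{eq:F1} and \eqref{eq:F3},
\begin{equation}\label{eq:lin}
\hat y_j=T_j\hat x_j+\psi(A)\zeta_j,\qquad
\hat x_j=(I-b_{j-1}A)\hat y_{j-1}+A^{-1/2}\xi_j\quad(j\ge2),
\end{equation}
where $T_j$ has type $(1/\chi,1,1)$ and $\|\zeta_j\|^2\le C\omega\D$.

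Fix the $T_j$ and regard all vectors as linear functions of
$(\hat x_1,\zeta,\xi)$. Put $X=\|\phi(A)\hat x_1\|$ and
$Z=\max_j\{\|\zeta_j\|,\|\xi_j\|\}$. The functions $\phi/\sqrt u$, $(1-bu)/\chi$
and $\phi\psi(1-bu)$ are bounded. So \eqref{eq:lin} gives
$\|\phi(A)\hat x_j\|\le C(X+Z)$.

Let $\Theta=(A(I+A)^{-1})^{1/2}$ and $\zeta_j'=U_j\phi(A)\hat x_j+\zeta_j$. Then
\begin{align*}
g_j&=A\chi(A)^{-1}\hat x_j+\phi(A)\zeta_j',\\
a_j-g_j&=A^2(I+A^2)^{-1}\hat x_j-(I+A)\psi(A)\zeta_j',\\
\Theta^{-1}(g_j-g_{j-1})&=\Theta\bigl(g_j-(1+b_{j-1})g_{j-1}-a_j\bigr)
+(I+A)^{-1/2}\xi_j .
\end{align*}
The first two lines bound $\|\Theta g_j\|$ and $\|\Theta^{-1}(a_j-g_j)\|$ by
$\sqrt2(\|\phi(A)\hat x_j\|+\|\zeta_j'\|)$. With the third line and
$\Theta\preceq I$, we obtain
\begin{equation}\label{eq:bounded}
\|\Theta w\|+\|\Theta^{-1}(w-g_N)\|\le C(X+Z),\qquad w\in\{a_j,g_j,a\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Absorbing the perturbation.}
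Since $A^{-1}\preceq\Theta^{-2}$, estimate \eqref{eq:bounded} shows that the
quadratic form $\mathcal Q$ is bounded in modulus by $C(X+Z)^2$ for all values of
$(\hat x_1,\zeta,\xi)$. When $Z=0$, we have $Ma=\hat x_1-\hat y_N$. In that case
\eqref{eq:quadE}, robustness and the monotonicity of $\phi$ give
\[
\mathcal Q\ge(1-\gamma^2)\|\phi(MA)\hat x_1\|^2\ge(1-\gamma^2)X^2 .
\]
In general, therefore, $\mathcal Q\ge(1-\gamma^2)X^2-C(XZ+Z^2)\ge cX^2-CZ^2$.

For the actual data, $Z^2\le C\omega\D$. Also $\D\le C(X^2+Z^2)$, by
\eqref{eq:F4} and \eqref{eq:bounded}. So \eqref{eq:F2} gives
$\E\ge(c-C\omega)\D$, which is nonnegative for small $\omega$.
\end{proof}

\subsection{Convergence}
\begin{theorem}[Almost full acceleration]\label{thm:fejer}
For every $1<p<2$ there are $\omega_p>0$ and $C_p<\infty$ with the following
property. For each $L>0$ and $n\ge1$, there is a predetermined schedule of $n$
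nonnegative steps such that
\[
f(x_n)-f(x^\star)\le\frac{C_pL\|x_0-x^\star\|^2}{n^p},\qquad
\|\nabla f(x_n)\|\le\frac{C_pL\|x_0-x^\star\|}{n^p}
\]
for every $L$-smooth convex $\omega_p$-symmetric function with a minimizer
$x^\star$, in every dimension. Moreover,
$n_{\omega_p}(\kappa,\varepsilon)\le C_p\kappa^{1/p}\log(1/\varepsilon)$ for
$0<\varepsilon\le1/2$.
\end{theorem}
\begin{proof}
Take the pattern of Proposition~\ref{prop:robust}, and take $\omega_p$ from
Proposition~\ref{prop:transfer}. Apply the pattern $k$ times to the single step
$1/L$. The resulting schedule has $2N^k-1$ steps and mass at least $N^{pk}/L$. By
Lemma~\ref{lem:one} and induction, all its runs have nonnegative energy. Choose
the largest $k$ with $2N^k-1\le n$, append zero steps, and use \eqref{eq:rate}.
The last claim follows from \eqref{eq:restart}.
\end{proof}

\section{A Lower Bound for Every Positive Asymmetry}
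In this section $L=1$, the steps $h_0,\dots,h_{n-1}$ are arbitrary real numbers,
and $P(\lambda)=\prod_k(1-h_k\lambda)$. We construct functions on which the final
error is larger than $P$ predicts, and then average over their curvature.

\subsection{A family of hard functions}
Fix $0<\lambda<\lambda'$ with $P(\lambda)P(\lambda')\ne0$. Call step $k$ a
\emph{crossing} if $h_k>0$ and $\lambda<1/h_k<\lambda'$. Cutting the schedule
after each crossing divides it into \emph{segments}, the last of which may be
empty. For a crossing $k$, put
\[
Y_k=\sum_i\log\Bigl|\frac{1-h_i\lambda'}{1-h_i\lambda}\Bigr|,
\]
where $i$ runs over the segment that ends at $k$. Let
$\mathcal N(\lambda,\lambda')$ be the number of crossings with $|Y_k|\ge1/64$.

\begin{lemma}\label{lem:hard}
There are absolute constants $C_0\ge1$ and $0<c_0<1$ such that, for the data
above, one can find a differentiable function $f$ on $\R^{n+2}$ and a unit vector
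$x_0$ satisfying
\[
f(tx)=t^2f(x),\qquad
\Bigl|D_f(y,x)-\frac\lambda2\|y-x\|^2\Bigr|
\le\frac{C_0(\lambda'-\lambda)}2\|y-x\|^2
\]
for all $t,x,y$, and
\begin{equation}\label{eq:gain}
\|x_n\|^2\ge|P(\lambda)P(\lambda')|\,e^{c_0\mathcal N(\lambda,\lambda')}.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: The trajectory.}
During segment $i$, the iterates move in a plane $E_i$ with an orthonormal basis
$(u_i,v_i)$. They follow the quadratic with eigenvalue $\lambda$ along $u_i$ and
$\lambda'$ along $v_i$. Each segment starts with two positive coordinates, and
the two coordinates of $x_0$ are equal. Let $K_i\subset E_i$ be the set where the
product of the coordinates is nonnegative. All gradients of segment $i$ are
evaluated in $K_i$. The iterate $w_i$ produced by its crossing has coordinates of
opposite signs.

Put $\ell_i=\log|\ip{w_i}{v_i}/\ip{w_i}{u_i}|$. Let $E_{i+1}$ be spanned by $w_i$
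and a new direction orthogonal to all earlier planes. Choose its basis so that
$w_i$ has positive coordinates with logarithmic ratio
\[
\ell_i'=\operatorname{sign}(\ell_i)\max\{|\ell_i|-1,0\}.
\]
This change of basis multiplies the modulus of each coordinate of $w_i$ by at
most $e$. It multiplies the modulus of their product by
$\cosh\ell_i/\cosh\ell_i'\ge\cosh(\min\{|\ell_i|,1\})$.

If crossing $k$ ends segment $i$, then $\ell_i=\ell_{i-1}'+Y_k$, where the initial
ratio is $0$. So $|Y_k|\ge1/64$ implies that $|\ell_i|$ or $|\ell_{i-1}|$ is at
least $1/128$. At least $\mathcal N/2$ indices therefore have
$|\ell_i|\ge1/128$. The squared norm is at least twice the modulus of the product
of the coordinates, with equality at $x_0$. This proves \eqref{eq:gain} with
$c_0=\frac12\log\cosh(1/128)$.

\medskip\noindent\textbf{Step 2: Different segments are compatible.}
For $x\in K_i$, put $G(x)=\ip x{v_i}v_i$ and $q(x)=\frac12\|G(x)\|^2$. We claim
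that, for all $x\in K_i$ and $y\in K_j$ and with $\rho=\|x-y\|$,
\begin{equation}\label{eq:whitney}
\|G(y)-G(x)\|\le C_1\rho,\qquad|q(y)-q(x)-\ip{G(x)}{y-x}|\le C_1\rho^2,
\end{equation}
where $C_1\ge1$ is absolute. In particular, $G$ is well defined.

The case $i=j$ is clear. Otherwise, it suffices to show that the $v$-coordinates
of $x$ in $E_i$ and of $y$ in $E_j$ are both $O(\rho)$, or that both
$u$-coordinates are. In the second case, apply the same estimate to
$\frac12\|\cdot\|^2-q$. This condition is symmetric in $x,y$, and it is trivial
when $\|y\|\le10\rho$. So assume $i<j$ and $\|y\|>10\rho$.

For $i\le l\le j$, let $y_l$ be the orthogonal projection of $y$ onto the sum of
the planes up to $E_l$, and put $y_{i-1}=x$. Then $y_l\in\R w_l$ for $i\le l<j$,
and
\[
\rho^2=\sum_{l=i}^j\|y_l-y_{l-1}\|^2,\qquad\|y_l\|>9\rho .
\]
For $i\le l<j$, both $y_{l-1}$ and $y_l$ lie in $E_l$. The product of the
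coordinates is nonnegative for the first and nonpositive for the second. Hence in
one of the two coordinates they have weakly opposite signs, and this coordinate
has modulus at most $\rho$ for both points. The corresponding coordinate of $y_l$
in $E_{l+1}$ has modulus at most $e\rho$.

Since $\|y_l\|>9\rho$, the choice between the $u$- and $v$-coordinate cannot
change from $l$ to $l+1$. The chosen coordinate has modulus at most $\rho$ for
$x$ and at most $(e+1)\rho$ for $y$. This proves \eqref{eq:whitney}.

\medskip\noindent\textbf{Step 3: Extension.}
Put $C_0=8C_1$, $\tilde q=q+\frac{C_0}2\|\cdot\|^2$ and $\tilde G=G+C_0I$. By
\eqref{eq:whitney},
\[
\tilde q(y)-\tilde q(x)-\ip{\tilde G(x)}{y-x}\ge3C_1\rho^2
\ge\frac1{4C_0}\|\tilde G(y)-\tilde G(x)\|^2 .
\]
These are the interpolation inequalities of~\cite{THG}. With
$p_x=x-\tilde G(x)/(2C_0)$, they say that the supremum
\[
F(p)=\sup_{x\in\bigcup_iK_i}
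\Bigl\{\tilde q(x)-\frac{\|\tilde G(x)\|^2}{4C_0}+\ip{\tilde G(x)}{p-p_x}\Bigr\}
\]
is attained at $x$ when $p=p_x$. Hence $\tilde G(x)\in\partial F(p_x)$. The Moreau
envelope $\Phi(x)=\min_p\{F(p)+C_0\|x-p\|^2\}$ is convex and $2C_0$-smooth, and it
has value $\tilde q$ and gradient $\tilde G$ on $\bigcup_iK_i$. The data are
invariant under dilations, so $\Phi(tx)=t^2\Phi(x)$. The function
\[
f=\frac\lambda2\|\cdot\|^2+(\lambda'-\lambda)\Bigl(\Phi-\frac{C_0}2\|\cdot\|^2\Bigr)
\]
has the required properties and generates the trajectory of Step~1.
\end{proof}

\begin{lemma}\label{lem:half}
Let $t=1/h_k>0$ and $0<\varrho<t$. Then $|Y_k|\ge1/64$ on at least half the area
of the square $t-\varrho<\lambda<t<\lambda'<t+\varrho$.
\end{lemma}
\begin{proof}
Consider first the pairs for which the crossing preceding $k$ either does not
exist or has root $1/h_i\ge t$. For fixed $\lambda'$, the corresponding $\lambda$
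form an interval $J$ with right endpoint $t$, possibly empty. On $J$, the segment
ending at $k$ is constant, and none of its roots lies in the interior of $J$.
Therefore
\[
\partial_\lambda^2Y_k=\sum_i\frac{h_i^2}{(1-h_i\lambda)^2}
\ge\frac1{(t-\lambda)^2}\ge|J|^{-2}.
\]
On an interval of length $s$ where $Y_k$ is monotone, it varies by at least
$s^2/(2|J|^2)$. So the set where $|Y_k|<1/64$ has length at most $|J|/4$ on each
side of the minimum. For the remaining pairs, the preceding crossing has its
root below $t$. Fix $\lambda$ and apply the same argument to $-Y_k$ as a function
of $\lambda'$.
\end{proof}

\subsection{Averaging over the curvature}
We use the weighted logarithmic integral familiar from minimum modulus theorems
for entire functions~\cite{Boas}.

\begin{theorem}[No full acceleration]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\omega>0$,
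$\kappa\ge8$ and $0<\varepsilon<1$. Suppose that $n$ predetermined real steps
guarantee $\|x_n-x^\star\|\le\varepsilon\|x_0-x^\star\|$ for every $x_0$ and every
$\omega$-symmetric $f\in\mathcal S_{\mu,L}$ on $\R^{n+2}$ with
$\Delta_f(\cdot,x^\star)\equiv0$. Then
\[
n\ge c\,\kappa^{1/2+c\min\{\omega,1\}}\log(1/\varepsilon).
\]
\end{theorem}
\begin{proof}
Take $L=1$ and set
\[
\lambda_0=2\mu\le\tfrac14,\qquad\tau=\frac{\min\{\omega,1\}}{4C_0},\qquad
\delta=\frac{c_0\tau}{32\cdot78},\qquad\alpha=\tfrac12+\delta .
\]
On $\Omega=\{\lambda\ge\lambda_0,\ \lambda<\lambda'<(1+\tau)\lambda\}$, use the
measure ${\rm d}\mathfrak m=\tau^{-1}\lambda^{-2-\alpha}\dd\lambda\dd\lambda'$.
Its marginal in $\lambda$ is $\lambda^{-1-\alpha}\dd\lambda$. We bound
\[
\mathcal I=\int_\Omega\Bigl(\log|P(\lambda)P(\lambda')|
+c_0\mathcal N(\lambda,\lambda')\mathbf 1_{\lambda\le1/2}\Bigr)\dd\mathfrak m
\]
from both sides.

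\medskip\noindent\textbf{The upper bound.}
For $\lambda_0\le\lambda\le1/2$, the function of Lemma~\ref{lem:hard} belongs to
$\mathcal S_{(1-C_0\tau)\lambda,(1+C_0\tau)\lambda}$. It is therefore
$\omega$-symmetric and lies in $\mathcal S_{\mu,1}$. Its minimizer is $0$, and
$\Delta_f(x,0)=\ip{\nabla f(x)}x-2f(x)=0$ by homogeneity. By \eqref{eq:gain}, the
integrand is at most $2\log\varepsilon$ in this range.

Quadratics give $|P|\le1$ on $[1/2,1]$. Chebyshev's growth bound then gives
$|P(\lambda)|\le(8\lambda)^n$ for $\lambda\ge1/2$. Consequently,
\begin{equation}\label{eq:upper}
\mathcal I\le-\tfrac12\lambda_0^{-\alpha}\log(1/\varepsilon)+Cn .
\end{equation}

\medskip\noindent\textbf{The lower bound.}
Let $J(y)=\int_y^\infty\log|1-s|\,s^{-1-\alpha}\dd s$. The classical value at zero
is
\[
J(0)=\frac\pi\alpha\cot(\pi\alpha)\ge-26\delta .
\]
The function $J$ increases on $[0,2]$ and is positive on $[2,\infty)$. Also
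$J(1/2)\ge J(0)+1/2\ge0$. Thus $J\ge-26\delta$ everywhere, and $J\ge0$ on
$[1/2,\infty)$.

The integral $\mathcal I$ is a sum of contributions of individual steps. A step
$h\le0$ contributes a nonnegative amount. For $h>0$, the logarithmic term
contributes
\[
h^\alpha J(h\lambda_0)
+\frac1\tau\int_0^\tau(1+s)^\alpha h^\alpha J\bigl((1+s)h\lambda_0\bigr)\dd s
\ge-78\delta h^\alpha .
\]
The left side is nonnegative if $h\lambda_0\ge1/2$, and it is at least $-3$ if
$h<2$.

In the remaining case, $t=1/h$ lies in $(2\lambda_0,1/2]$. The square of
Lemma~\ref{lem:half} with $\varrho=\tau t/4$ is contained in
$\Omega\cap\{\lambda\le1/2\}$. Through $\mathcal N$, this step contributes at least
\[
\tfrac12c_0\varrho^2\tau^{-1}t^{-2-\alpha}=\frac{c_0\tau}{32}h^\alpha
=78\delta h^\alpha ,
\]
which compensates for the logarithmic term. Hence $\mathcal I\ge-3n$. Comparison
with \eqref{eq:upper} proves the theorem.
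\end{proof}

\begin{remark}
Suppose that $n$ steps guarantee $f(x_n)-f(x^\star)\le RL\|x_0-x^\star\|^2$ on all
$L$-smooth convex $\omega$-symmetric functions with a minimizer, where $R\le1/64$.
They then halve the distance when $\kappa=1/(8R)$. Theorem~\ref{thm:lower} gives
$R\ge c\,n^{-2+c\min\{\omega,1\}}$. Thus Theorem~\ref{thm:fejer} fails at $p=2$.
\end{remark}

\section{Examples}
Condition \eqref{eq:sym} is preserved, with the same $\omega$, by sums, positive
multiples and composition with affine maps. In the following examples, $\omega$
is independent of the dimension and of the condition number.

\subsection{Quasilinear elliptic energies}
Let $W\in\mathcal S_{\mu_0,L_0}$. Consider $\int W(\nabla u_h)$ plus a linear term,
as a function of the nodal values of a linear finite element function $u_h$ with
zero boundary values. Its Bregman divergence is the integral of $D_W$. So it is
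$\omega$-symmetric with $1+\omega=L_0/\mu_0$ on every mesh. On quasi-uniform meshes
of size $h$, one has $\kappa=O(h^{-2})$.

By Theorem~\ref{thm:silver}, unpreconditioned gradient descent needs
$O(h^{-2/p_\omega}\log(1/\varepsilon))$ steps. By Theorem~\ref{thm:fejer},
$O(h^{-1-\eta}\log(1/\varepsilon))$ steps suffice when $L_0/\mu_0-1$ is below a
positive threshold that depends only on $\eta>0$.

\subsection{Regularized $\ell_q$ regression}
Let $f(x)=\sum_i(\eta^2+\|A_ix-b_i\|^2)^{q/2}$ with $q>1$ and $\eta>0$. Along a
line on which a summand is not constant, its second derivative is a positive
constant times $|t-\zeta|^{q-2}$, for some $\zeta\in\mathbb C$, times a factor
between $1$ and $q-1$. Hence \eqref{eq:sym} holds with
\[
1+\omega=\max\Bigl\{q-1,\frac1{q-1}\Bigr\}\,
\sup_{\zeta\in\mathbb C}
\frac{\int_0^1t\,|t-\zeta|^{q-2}\dd t}{\int_0^1(1-t)|t-\zeta|^{q-2}\dd t}.
\]
The quotient extends continuously to
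$(q,\zeta)\in(1,\infty)\times(\mathbb C\cup\{\infty\})$, and it equals $1$ at
$q=2$. So $\omega$ is finite, depends only on $q$, and tends to $0$ as $q\to2$.

The function $f$ is globally smooth for $q\le2$, and smooth on every ball for
$q>2$. Theorem~\ref{thm:silver} therefore applies for each $q>1$. For each $p<2$,
Theorem~\ref{thm:fejer} applies when $q\le2$ is close enough to $2$, uniformly in
the data and in $\eta$.

\subsection{Convex polynomials}
Let $f$ be a convex polynomial of degree at most $q\ge2$ that has a minimizer. On
$[0,1]$, the polynomial $\varphi(s)=D_f(x+s(y-x),x)$ takes values in
$[0,\varphi(1)]$. Markov's inequality for the derivative of a polynomial gives
$\varphi'(1)\le q^2\varphi(1)$. By \eqref{eq:sum}, $f$ is $(q^2-2)$-symmetric.
With $L$ measured on $B(x^\star,2\|x_0-x^\star\|)$, Theorem~\ref{thm:silver} gives
\[
f(x_n)-f(x^\star)\le CL\|x_0-x^\star\|^2\,n^{-\ps-1/(320q^2)}
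\]
in any number of variables.

\end{document}
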